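\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ai}{a_{\mathrm{inf}}}

\begin{document}

\title{Sharp threshold for dynamical universality in the $n$-neuron Matsuoka oscillator model with reciprocal inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Matsuoka model describes central pattern generators built from adapting neurons that inhibit each other. We study it for any number of identical neurons with a symmetric weight matrix $A$. Let $b$ be the adaptation intensity and $\tau$ the ratio of the membrane and adaptation time constants. We prove that the class of networks with $-\lambda_{\min}(A)\le a$ is dynamically universal if and only if $b>\tau$ and $a>1+\tau$. Universal means that, for any input-dependent vector field pointing into a ball of positive firing rates, some network of the class follows it with any prescribed accuracy in position and velocity. The approximation holds in slowed time, from an open set of initial states, and for all future times. The weights are fixed, and commands enter only through the tonic inputs. The threshold is the Hopf-like borderline of the two-neuron model, below which every solution with constant input approaches the set of fixed points.
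\end{abstract}

\maketitle

\begin{quotation}
Two neurons that tire and inhibit each other form a half-center, the basic circuit for rhythmic movement. How much can a large circuit do if its only ingredients are fatigue and equally strong inhibition in both directions? We (I) locate the parameter range in which no such circuit can do more than converge or oscillate sinusoidally, (II) prove that suitable circuits arbitrarily close to this range can imitate any slow dynamical system, and (III) deduce that one circuit with fixed synapses can approximately produce both a prescribed rhythm and discrete movements to commanded postures. The output neurons can stay nearly constant because a hidden oscillation continues underneath them.
\end{quotation}

\section{INTRODUCTION}

Matsuoka's model\cite{M85,M87,M11} is a standard firing rate description of a central pattern generator (CPG). Its neurons are threshold-linear, adapt, and interact only by inhibition. It was designed for rhythms, and a recurring question is whether circuits of this kind can also account for discrete movements.\cite{dRS,DI}

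Muramatsu and Kori\cite{MK} examined this question for two neurons. They classified the fixed points and described the bifurcations between convergence and oscillation. Oscillation sets in at a Hopf-like borderline, where the mutual inhibition reaches $\ai=1+\tau_x/\tau_y$, provided that $b>\tau_x/\tau_y$. They also found an obstruction. If the weights permit oscillation, no input can keep both neurons stably and steadily active, so muscle co-contraction seems to require changing the weights. They concluded by calling for an $n$-neuron theory and for a common mechanism of rhythmic and discrete movements.

Large networks with unrestricted connections are known to be very flexible. Competitive systems can contain arbitrary dynamics,\cite{Smale} recurrent networks approximate any flow on a finite time interval,\cite{FN} and layered oscillator networks approximate causal input--output maps.\cite{LRM} These constructions use directed connections. The half-center, however, is reciprocal, and reciprocity is the classical reason why networks converge.\cite{CG,Hop} \v{S}\'ima and Orponen\cite{SO} showed that symmetric Hopfield networks can simulate terminating computations, but only as transients. Seung \emph{et al.}\cite{Seung} gave a Lyapunov function that still applies in the presence of weak or fast negative feedback, and noted that limit cycles can occur when its conditions fail. To our knowledge, the range of sustained behavior available to reciprocal Matsuoka networks has not been determined.

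We prove that this range jumps from trivial to arbitrary, in an approximate sense and up to a change of time scale, exactly at the two-neuron borderline. Section~\ref{s2} states the result. Section~\ref{s3} treats the convergent side, which is essentially a case of the theory of Ref.~\onlinecite{Seung}. The new part is the universal side. It rests on an amplitude equation for weakly coupled half-centers (Section~\ref{s4}) and on a construction that embeds any vector field in this equation (Section~\ref{s5}). Section~\ref{s6} discusses the scope of the result.

\section{BASIS OF THE STUDY\label{s2}}

\subsection{The Model with Reciprocal Inhibition}

We measure time in units of $\tau_y$ and put $\tau=\tau_x/\tau_y>0$. For $x,y\in\R^n$ the model is
\begin{equation}
\tau\dot x=-x-by-Az+s,\qquad \dot y=-y+z,\qquad z_i=\max(x_i,0).\label{model}
\end{equation}
Here $x$ is the membrane potential, $y$ the adaptation, $z$ the firing rate, $s$ the tonic input, and $b>0$. The matrix $A=(a_{ij})$ is nonnegative with zero diagonal. Neuron $i$ is \emph{active} if $x_i>0$. We also write $w=z-x\ge0$.

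The network is \emph{reciprocal} if $A$ is symmetric. Its inhibition strength is then
\[
a(A):=-\lambda_{\min}(A).
\]
Suppose only that $\pi_ia_{ij}=\pi_ja_{ji}$ for some positive numbers $\pi_i$. Multiplying $x_i,y_i,s_i$ by $\sqrt{\pi_i}$ gives a reciprocal network with weights $\sqrt{a_{ij}a_{ji}}$. For $n=2$, therefore, $a(A)$ is the quantity $\sqrt{a_{12}a_{21}}$ of Ref.~\onlinecite{MK}. Throughout,
\[
\ai:=1+\tau,\qquad \omega:=\sqrt{b/\tau-1}\quad(\text{when }b>\tau).
\]
A \emph{critical half-center} is a pair of neurons with mutual weight $\ai$. For $b>\tau$, its antisymmetric mode is a harmonic oscillator of frequency $\omega$ while both neurons are active.

\subsection{Condition for Universality}

A \emph{motor program} is an equation $q'=f(q,\mu)$, where the prime denotes $d/dT$. The state $q$ ranges over a closed ball $Q\subset(0,\infty)^d$, and $\mu$ over a compact set $M\subset\R^{d'}$. The field $f$ is continuous and points strictly into $Q$ on $\partial Q\times M$. A \emph{command} is a function $\mu:[0,\infty)\to M$ with Lipschitz constant at most $1$. Any other fixed bound reduces to this one by rescaling $\mu$.

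\begin{definition}\label{def}
A network \emph{$\delta$-realizes} the program if there are $\kappa>0$ and an affine map $s:\R^{d'}\to\R^n$, with positive components on $M$, such that the following holds. For every $q_0\in Q$ and $\mu_0\in M$ there is a nonempty open set of initial states. For each of these states and each command with $\mu(0)=\mu_0$, the solution with input $s(\mu(\kappa t))$ satisfies
\begin{equation}
\bigl|(z_1,\dots,z_d)(t)-q(\kappa t)\bigr|<\delta\qquad\text{for all }t\ge0,
\end{equation}
where $q:[0,\infty)\to Q$ is a Lipschitz curve with
\begin{equation}
|q(0)-q_0|<\delta,\qquad |q'-f(q,\mu)|<\delta\quad\text{almost everywhere}.\label{pseudo}
\end{equation}
A class of networks is \emph{universal} if, for every program and every $\delta>0$, some member $\delta$-realizes it.
\end{definition}

The output thus consists of the firing rates of $d$ neurons of the network. No external decoder or periodic drive is used.

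\begin{theorem}\label{main}
Fix $\tau,b,a>0$. The class of reciprocal networks with $a(A)\le a$ is universal if and only if
\begin{equation}
b>\tau\qquad\text{and}\qquad a>\ai .\label{cond}
\end{equation}
\end{theorem}

Sufficiency follows from a more precise statement.

\begin{theorem}\label{univ}
Let $b>\tau$ and $\delta>0$. Every motor program is $\delta$-realized by a reciprocal network with $\|A-A_0\|<\delta$, where $A_0$ is the matrix of a collection of uncoupled critical half-centers and isolated neurons. In particular, $a(A)<\ai+\delta$. The realization persists under sufficiently small changes of the weights and sufficiently small bounded measurable perturbations of the inputs.
\end{theorem}

No upper bound on $b$ is needed. The theorems cover, for instance, the values $\tau=1/12$ and $b=2.5$ used in Ref.~\onlinecite{MK}.

\section{CONVERGENT DYNAMICS UP TO THE BORDERLINE\label{s3}}

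After filtering the rates, Eq.~\eqref{model} takes the form of the excitatory--inhibitory networks of Ref.~\onlinecite{Seung}, whose Lyapunov function leads to essentially the thresholds below. We give a direct proof that includes the borderline cases.

\begin{proposition}\label{conv}
Let the network be reciprocal and the input constant.
\begin{enumerate}
\item[(i)] If $b\le\tau$, every solution approaches the set of fixed points.
\item[(ii)] If $b>\tau$ and $a(A)<\ai$, all solutions converge exponentially to one fixed point.
\item[(iii)] If $b>\tau$ and $a(A)=\ai$, then along every solution contained in a forward limit set, $z$ is a constant plus a sinusoid of frequency $\omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Solutions are bounded for $t\ge0$. Indeed, $y$ is bounded below, so $x$ is bounded above. Hence $z$ is bounded, and then so are $y$ and $x$.

Put $P=A+\ai I$. Substituting $x=z-w$ and $z=y+\dot y$ into Eq.~\eqref{model} gives
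\begin{equation}
\tau\ddot y+(b-\tau)y+Pz-s=\tau\dot w+w.\label{second}
\end{equation}
Almost everywhere, $z\cdot w=z\cdot\dot w=\dot z\cdot w=\dot z\cdot\dot w=0$. Multiplying Eq.~\eqref{second} by $\dot z=\dot y+\ddot y$ therefore yields
\begin{gather*}
\dot{\mathcal E}=(b-\tau)|\dot y|^2-\tau|\ddot y|^2,\\
\mathcal E:=\tfrac\tau2|\dot y|^2+(b-\tau)\bigl(\tfrac12|y|^2+y\cdot\dot y\bigr)+\tfrac12z\cdot Pz-s\cdot z .
\end{gather*}
If $b\le\tau$, LaSalle's principle gives $\ddot y=0$ on limit sets. A solution there is bounded on the whole time axis, so $y$, $z$ and finally $x$ are constant. This proves (i).

In cases (ii) and (iii), the matrix $(1+b)I+A$ is positive definite. Let $z^*$ minimize $\frac12z\cdot((1+b)I+A)z-s\cdot z$ over $z\ge0$, and let $w^*$ be the gradient at $z^*$. Then $w^*\ge0$ and $w^*\cdot z^*=0$, so $(x,y)=(z^*-w^*,z^*)$ is a fixed point. With $\eta=y-z^*$ and $\zeta=z-z^*$, Eq.~\eqref{second} becomes
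\[
\tau(\ddot\eta+\omega^2\eta)+P\zeta=\tau\dot w+w-w^*.
\]
Multiply this by $\dot\zeta+\omega^2\zeta=(\ddot\eta+\omega^2\eta)+(b/\tau)\dot\eta$. The result is
\begin{gather*}
\dot{\mathcal V}=-\tau|\ddot\eta+\omega^2\eta|^2-\omega^2\bigl(\zeta\cdot P\zeta+w^*\cdot z+z^*\cdot w\bigr),\\
\mathcal V:=\tfrac b2\bigl(|\dot\eta|^2+\omega^2|\eta|^2\bigr)+\tfrac12\zeta\cdot P\zeta+w^*\cdot z+\tau\omega^2z^*\cdot w .
\end{gather*}
Since $P$ is positive semidefinite, $\ddot\eta+\omega^2\eta=0$ on limit sets, which proves (iii). In case (ii), $P$ is positive definite. Because $\frac{d}{dt}|\eta|^2\le|\zeta|^2-|\eta|^2$, the function $\mathcal V+\epsilon|\eta|^2$ decays exponentially for small $\epsilon>0$. Thus $y$ and $z$ converge exponentially, and so does $x$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{main}]
Take a smooth program in $\R^3$, independent of $\mu$, with an exponentially stable cycle that passes through four non-coplanar points. Take $q_0$ on the cycle and a constant command. For small $\delta$, a curve satisfying \eqref{pseudo} passes close to all four points in every interval of twice the period. The output of any solution in the limit set of a realizing network then also passes close to all four points, so it is not planar. If \eqref{cond} fails, however, Proposition~\ref{conv} shows that this output is constant or moves on a possibly degenerate ellipse.
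\end{proof}

\section{AMPLITUDE EQUATIONS NEAR THE BORDERLINE\label{s4}}

From now on $b>\tau$. We use the constants and the function
\[
\Gamma=\frac{2\tau\omega}{\omega-\I},\qquad g=1+\I\tau\omega,\qquad C_0=\frac{4\sqrt2}{3\pi},\qquad \psi(r)=\max(r,0)^{3/2}.
\]
Note that $\re\Gamma>0$, $\re(g/\Gamma)=\ai/(2\tau)>0$ and $g\notin\R$.

\subsection{Half-Centers Coupled through Interneurons}

Consider finitely many half-centers $j$, each made of two neurons $j\sigma$ with $\sigma=\pm1$, and finitely many interneurons $h$. Each unit is assigned a \emph{level}, and $h\sim j$ means that $h$ and $j$ have the same level. For now, connections between different levels run only upward. Reciprocity is restored in Subsection~\ref{s5d}.

The data are real numbers $B_{jk}$ and $c_{hj}$, numbers $m_h>0$ and $L>0$, and baselines $\ell_h(T)$, where $T=\kappa t$. We require $B_{jk}=B_{kj}$ within a level, $B_{jk}=0$ if $k$ is above $j$, and $c_{hj}=0$ if $j$ is above $h$. The matrix
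\[
\tilde B_{jk}=B_{jk}-\sum_{h\sim j}m_hc_{hj}c_{hk}
\]
has the same two properties as $B$. The nonzero weights and the inputs are
\begin{equation}
\begin{aligned}
a_{j\sigma,\,j(-\sigma)}&=\ai+\kappa\tilde B_{jj},&
a_{j\sigma,\,k\sigma'}&=\tfrac\kappa2\bigl(|\tilde B_{jk}|-\sigma\sigma'\tilde B_{jk}\bigr)\quad(k\ne j),\\
a_{h,\,j\sigma}&=\tfrac12\ai\bigl(|c_{hj}|-\sigma c_{hj}\bigr),&
a_{j\sigma,\,h}&=\kappa m_h\bigl(|c_{hj}|-\sigma c_{hj}\bigr)\quad(h\sim j),\\
s_{j\sigma}&=(1+b+\ai)L,&
s_h&=(1+b)\ell_h+\ai L\textstyle\sum_j|c_{hj}| .
\end{aligned}\label{weights}
\end{equation}
All weights are nonnegative for small $\kappa$.

Write $x_{j\sigma}=\bar x_j+\sigma\xi_j$ and $y_{j\sigma}=\bar y_j+\sigma\eta_j$. Define the complex amplitude $u_j$ by
\[
\xi_j=\re\bigl(u_je^{\I\omega t}\bigr),\qquad \eta_j=\re\frac{u_je^{\I\omega t}}{1+\I\omega}.
\]
For each interneuron put $v_h=c_h\cdot u=\sum_jc_{hj}u_j$ and
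\begin{gather*}
\tilde x_h=x_h-\ell_h-c_h\cdot\xi,\qquad \tilde y_h=y_h-\ell_h-c_h\cdot\eta,\\
w_h^0=\max\bigl(-\ell_h-\re(v_he^{\I\omega t}),0\bigr).
\end{gather*}
We work with $|v_h|\approx\ell_h\approx1$, so an interneuron is silent at most briefly in each cycle. Its deviation will be governed by the stable linear system
\begin{equation}
\tau\dot{\tilde x}_h=-\tilde x_h-b\tilde y_h,\qquad \dot{\tilde y}_h=\tilde x_h-\tilde y_h+w_h .\label{dev}
\end{equation}
Call an initial state \emph{prepared} if $\bar x_j=\bar y_j=L$ and each $(\tilde x_h,\tilde y_h)$ lies on the periodic response of Eq.~\eqref{dev} to $w_h^0$, with $v_h$ and $\ell_h$ frozen at their initial values.

\subsection{Derivation of the Amplitude Equation}

In this subsection, constants in $O(\cdot)$ depend only on $\tau$ and $b$. Constants in $O_*(\cdot)$ may depend on all the data, including a Lipschitz bound for the $\ell_h$. They are independent of $\kappa$, of time, and of the particular solution and inputs.

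\begin{lemma}\label{avg}
There is $\Delta_*>0$, depending only on $\tau$ and $b$, with the following property. Let $\mathcal K$ be a compact set of amplitudes and let $L>1+\max_{\mathcal K}|u|$. Suppose that
\[
\bigl||c_h\cdot u|-1\bigr|\le\Delta_h\ \text{ on }\mathcal K,\qquad |\ell_h-1|\le\Delta_h,\qquad 0<\Delta_h\le\Delta_* .
\]
Let $\kappa$ be small. Start within $\kappa$ of a prepared state with amplitude in $\mathcal K$, and allow a measurable perturbation of size at most $\kappa^2$ in every input. Then the following holds as long as $u\in\mathcal K$.
\begin{enumerate}
\item[(a)] All variables are $O_*(1)$, $\dot u=O_*(\kappa)$, and Eq.~\eqref{dev} holds up to $O_*(\kappa)$.
\item[(b)] The integral of $|w_h-w_h^0|$ over any interval of length at most $1$ is $O(\Delta_h^2)$.
\item[(c)] Up to the last completed period $2\pi/\omega$, there is a continuous piecewise linear curve $\hat u(T)$ with $u(t)-\hat u(\kappa t)=O_*(\kappa)$ whose right derivative satisfies
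\begin{equation}
\Gamma\hat u_j'=\sum_kB_{jk}\hat u_k-\frac{g}{\ai}\sum_{h\sim j}m_hc_{hj}\left[C_0\frac{v_h}{|v_h|}\psi(|v_h|-\ell_h)+O(\Delta_h^2)\right]+O_*(\kappa).\label{amp}
\end{equation}
Here $v_h$ is evaluated at $\hat u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume provisionally that $|\bar x_j-L|\le1$ and $|\tilde x_h|\le\Delta_h$. Then all half-center neurons are active and all rates are $O_*(1)$. The pair $(\bar x_j-L,\bar y_j-L)$ solves a stable linear system with forcing $O_*(\kappa)$, so it is $O_*(\kappa)$. The antisymmetric mode satisfies
\begin{gather*}
\tau\dot\xi_j=\tau\xi_j-b\eta_j+\kappa F_j,\qquad \dot\eta_j=\xi_j-\eta_j,\\
F_j=\sum_k\tilde B_{jk}\xi_k+\sum_{h\sim j}m_hc_{hj}z_h+O(\kappa).
\end{gather*}
Since $b=\tau(1+\omega^2)$, this is equivalent to
\begin{equation}
\Gamma\dot u_j=2\kappa F_je^{-\I\omega t}.\label{udot}
\end{equation}
The total input to interneuron $h$ is $(1+b)\ell_h+\ai c_h\cdot\xi+O_*(\kappa)$. Subtracting the equations for $c_h\cdot\xi$ and $c_h\cdot\eta$ from its equations gives \eqref{dev} up to $O_*(\kappa)$.

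We have $x_h=\ell_h+\re(v_he^{\I\omega t})+\tilde x_h$. Thus $w_h$ and $w_h^0$ are at most $3\Delta_h$, and they vanish unless
\[
\cos(\omega t+\arg v_h)\le-1+3\Delta_h .
\]
The phase in this inequality increases at a rate of at least $\omega/2$. These windows therefore occupy a length $O(\Delta_h^{1/2})$ in each unit interval. Variation of constants in Eq.~\eqref{dev} gives $(\tilde x_h,\tilde y_h)=O(\Delta_h^{3/2})$ for small $\kappa$; the prepared initial value obeys the same bound. For small $\Delta_*$, both provisional bounds are strictly improved, so they never fail. This proves (a). Part (b) follows because $|w_h-w_h^0|\le|\tilde x_h|$ in the windows.

Next, freeze $v_h$ and $\ell_h$, and let $\langle\cdot\rangle$ be the mean over a period. At phase $\phi$ from the center of a window, $w_h^0$ is the positive part of $|v_h|-\ell_h-\phi^2/2+O(\Delta_h^2)$. Since $\int\max(r-\phi^2/2,0)\,d\phi=\pi C_0\psi(r)$, we obtain
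\begin{equation}
\begin{aligned}
2\langle w_h^0\rangle&=C_0\psi(|v_h|-\ell_h)+O(\Delta_h^2),\\
2\langle w_h^0e^{-\I\omega t}\rangle&=-C_0\frac{v_h}{|v_h|}\psi(|v_h|-\ell_h)+O(\Delta_h^2).
\end{aligned}\label{fourier}
\end{equation}
The rate of the interneuron is
\begin{equation}
z_h=\ell_h+\re(v_he^{\I\omega t})+(\tilde x_h+w_h).\label{zh}
\end{equation}
Put $\chi_h=(\tau/\ai)[(1-\I\omega)\tilde y_h-\tilde x_h]e^{-\I\omega t}$. Differentiating with Eq.~\eqref{dev} shows that
\[
(\tilde x_h+w_h)e^{-\I\omega t}=\frac g{\ai}w_he^{-\I\omega t}+\dot\chi_h+O_*(\kappa).
\]
At the multiples $t$ of $2\pi/\omega$, define
\[
\hat u_j(\kappa t)=u_j(t)-\frac{2\kappa}{\Gamma}\sum_{h\sim j}m_hc_{hj}\chi_h(t),
\]
and interpolate linearly. Integrate Eq.~\eqref{udot} over one period, during which $u$ and $\ell_h$ change by $O_*(\kappa)$. In Eq.~\eqref{zh}, the first term averages out and the second turns $\tilde B$ into $B$. By (b) and Eq.~\eqref{fourier}, the third gives the nonlinear term of Eq.~\eqref{amp}.
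\end{proof}

\section{EMERGENCE OF ARBITRARY DYNAMICS\label{s5}}

We now prove Theorem~\ref{univ}. Fix a program, and assume that $\delta$ is less than the distance from $Q$ to the boundary of $(0,\infty)^d$. We measure $q$ from the center of $Q$ until that center is added back in Subsection~\ref{s5c}.

The program will run in the small amplitudes of $2d$ half-centers. Their interneurons fall silent at three different phases of a common carrier oscillation. As in the three-phase clocking of the parametron,\cite{Goto} the order of these phases gives a direction to reciprocal couplings.

\subsection{A Three-Phase Form of the Motor Program}

We first show that the nonlinearity $\psi$, used with positive coefficients only, produces every gradient up to a linear term.

\begin{lemma}\label{ridge}
Let $V(p,\mu)$ be a real polynomial with $p\in\R^{2d}$. Fix a compact set of values of $(p,\mu)$ and $\epsilon>0$. For every sufficiently large $K$ there are finitely many $\gamma_h\in\R^{2d}$ and affine functions $\theta_h$ such that, on this set,
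\[
\Bigl|\nabla_pV+Kp-\sum_h\gamma_h\psi\bigl(\gamma_h\cdot p-\theta_h(\mu)\bigr)\Bigr|<\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the uniform closure of such sums. It is a convex cone because $\psi$ is homogeneous. Fix $v=\gamma\cdot p-\theta(\mu)$. The cone contains $\gamma\psi(v-r)$ and $-\gamma\psi(r-v)$ for every real $r$. It therefore contains their integrals in $r$ against nonnegative, piecewise continuous densities of compact support. For bounded $v$ and $R\to\infty$,
\begin{align*}
J_R(v)&:=\int_{-R}^R[\psi(v-r)-\psi(r-v)]\,dr\\
&=\tfrac25\bigl[(R+v)^{5/2}-(R-v)^{5/2}\bigr]=2R^{3/2}v+O(R^{-1/2}).
\end{align*}
Dividing by $R^{3/2}$ shows that $\gamma v\in\mathcal C$. Hence $Sp+l(\mu)\in\mathcal C$ for every positive definite $S$ and every affine $l$. To see this, write $S=\sum\gamma_i\gamma_i^\top$ for a basis $(\gamma_i)$ and expand $l$ in that basis.

Powers of linear forms span the polynomials. Thus $\nabla_pV$ is a finite sum of terms $\gamma Y(v)$, with $Y$ a polynomial in one variable. Choose $R_0$ with $|v|\le R_0-1$ on the compact set. By Weierstrass' theorem, $Y$ is uniformly approximable there by linear combinations of $(v+R_0)^j$ with $j\ge3$. Each of these powers is a constant multiple of
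\[
\int_{-R_0}^{R_0}(r+R_0)^{j-5/2}\psi(v-r)\,dr .
\]
So $Y(v)$ is as close as we wish to $\int\varrho(r)\psi(v-r)\,dr$, with a bounded, compactly supported, signed density $\varrho$. Adding $\|\varrho\|_\infty J_R(v)$ makes all densities nonnegative. For large $R$, it changes the function by a multiple of $v$ plus an arbitrarily small error.

Summing over the terms, we find a symmetric $S$ and an affine $l$ such that $\nabla_pV+Sp+l(\mu)$ is within $\epsilon/2$ of $\mathcal C$. For $K>\|S\|$, add $(KI-S)p-l(\mu)\in\mathcal C$.
\end{proof}

\begin{lemma}\label{form}
There is a vector field $G$ on $\C^{2d}$ of the form
\begin{equation}
\Gamma G(Z,\mu)=(B^\circ+\Lambda gI)Z-g\sum_he_h\gamma_h\,\psi\bigl(\gamma_h\cdot\re(\bar e_hZ)-\theta_h(\mu)\bigr)\label{G}
\end{equation}
with the properties below. Here $B^\circ$ is real symmetric, $\Lambda>0$, the sum is finite, $e_h^3=1$, $\gamma_h\in\R^{2d}$, and $\theta_h$ is affine. There are real-linear coordinates on $\C^{2d}$, the first $d$ of which are called $q$, and a product $D$ of $Q$ with three balls centered at $0$, such that for all $\mu\in M$:
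\begin{enumerate}
\item[(a)] $G$ points strictly inward on every face of $D$.
\item[(b)] On $D$, the $q$-component of $G$ is within $\delta/2$ of $f(q,\mu)$.
\item[(c)] On $D$, the vector $(\re Z_1,\dots,\re Z_d)$ is within $\delta/2$ of $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the real vector space of fields
\begin{equation}
Z'=\Gamma^{-1}\Bigl[B^\circ Z-g\sum_{e^3=1}e\,\nabla V_e\bigl(\re(\bar eZ),\mu\bigr)\Bigr],\label{class}
\end{equation}
with $B^\circ$ real symmetric and three real polynomials $V_e$.

\emph{Step 1: linear members of $\mathcal G$.} The three projections $\zeta\mapsto e\re(\bar e\zeta)$ span the symmetric real-linear maps of $\C=\R^2$. The map $\zeta\mapsto\zeta/g$ is not symmetric, since $g\notin\R$. Together they span all real-linear maps of $\C$. Take $B^\circ$ proportional to $S$ and each $V_e$ proportional to $p\cdot Sp$. We see that $\mathcal G$ contains $Z'=\mathcal L(SZ)$ for every real symmetric $S$ and every real-linear $\mathcal L:\C\to\C$, applied componentwise.

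Write $Z=g_0p+\I r$ with $p,r\in\R^{2d}$ and $g_0=(g/\Gamma)/\re(g/\Gamma)$. Then $p=\re Z$. The term $e=1$ in Eq.~\eqref{class} adds an arbitrary polynomial gradient to $p'$ and nothing to $r'$. Hence $\mathcal G$ contains every system
\begin{equation}
p'=\nabla_pV(p,\mu)+S_1r,\qquad r'=S_2p+S_3r,\label{pr}
\end{equation}
with $S_1,S_2,S_3$ symmetric.

\emph{Step 2: embedding the program.} Replace $f$ by a polynomial within $\delta/8$ of it that still points strictly inward. Split $p=(p_a,p_b)$ and $r=(r_a,r_b)$ into blocks of dimension $d$. For a large $\lambda$, take $V=p_b\cdot f(p_a,\mu)-\frac\lambda2|p_b|^2$ and
\[
S_1=\lambda\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad S_2=\lambda\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad S_3=-\lambda I .
\]
Equation~\eqref{pr} becomes
\[
\begin{aligned}
p_a'&=\partial_qf(p_a,\mu)^\top p_b+\lambda r_b,&\qquad r_a'&=-\lambda r_a,\\
p_b'&=f(p_a,\mu)-\lambda p_b+\lambda r_a,& r_b'&=\lambda p_b-\lambda r_b .
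\end{aligned}
\]
The sum $q=p_a+p_b+r_a+r_b$ satisfies $q'=f(p_a,\mu)+\partial_qf^\top p_b$. Let $F$ bound $|f|$ for $\mu\in M$ on the unit neighborhood of $Q$. Define $D$ by
\[
q\in Q,\qquad \lambda|r_a|\le1,\qquad \lambda|p_b|\le F+2,\qquad \lambda|r_b|\le F+3 .
\]
On $D$ we have $p_a=q+O(1/\lambda)$ and $q'=f(q,\mu)+O(1/\lambda)$. On each of the last three faces, the corresponding norm decreases at a rate of at least $1$. For large $\lambda$, (a)--(c) therefore hold with a strict margin.

\emph{Step 3: passing to $\psi$.} Apply Lemma~\ref{ridge} to the three $V_e$ with a common $K>0$. Since $\sum_ee\re(\bar eZ)=\frac32Z$, this gives a field of the form \eqref{G}, with $\Lambda=3K/2$, that is as close as we wish on $D\times M$ to the field of Step 2.
\end{proof}

\subsection{Pacemaker, Follower and Memory Half-Centers\label{s5b}}

We now choose the data of Section~\ref{s4} so that Eq.~\eqref{amp} reproduces $G$. A large number $N$ and a polynomial $W$ will be specified in Subsection~\ref{s5c}; they do not depend on the choices made here. After them we choose a small $\rho>0$, and then a small $\kappa$. From now on, constants in $O(\cdot)$ may depend on everything chosen before $\rho$, and those in $O_*(\cdot)$ may also depend on $\rho$.

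Set
\[
\beta=\Lambda\ai,\qquad \nu=\Lambda\frac{1+\omega^2}{2\omega},\qquad \alpha=\frac1{1-\I\nu\Gamma}.
\]
Then $\beta+\I\nu\Gamma=\Lambda g$. In particular $\alpha\notin\R$, so there are real numbers $c_{h0},c_{h1}$ with $c_{h0}+c_{h1}\alpha=e_h$. The first four levels are as follows, and unlisted entries of $B$ are zero.
\begin{itemize}
\item Level 1 is a pacemaker half-center with amplitude $u_0$ and $B_{00}=\beta$. It has one interneuron, with
\[
v=u_0,\qquad \ell=1-\rho^4,\qquad m=\ai\Lambda/(C_0\rho^6).
\]
\item Level 2 is a follower half-center with amplitude $u_1$, $B_{10}=1$ and $B_{11}=-1$.
\item Level 3 has $2d$ memory half-centers with amplitude vector $U$, on which $B=B^\circ+\beta I$. For each term of Eq.~\eqref{G} it has an interneuron with
\[
v_h=c_{h0}u_0+c_{h1}u_1+\gamma_h\cdot U,\qquad \ell_h=1+\rho\theta_h(\mu),\qquad m_h=\ai/(C_0\rho^{1/2}).
\]
\item Level 4 has $d$ sensing interneurons, with $v=u_0+U_i$ and $\ell=1-\rho N$ for $i=1,\dots,d$.
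\end{itemize}
The inputs \eqref{weights} are positive and affine in $\mu$. Introduce
\[
R=\frac{|u_0|-1}{\rho^4},\qquad E=u_1-\alpha u_0,\qquad Z=\frac U{\rho u_0},
\]
and the compact sets
\begin{align*}
\mathcal D&=\{|R|\le\rho^{7/4},\ |E|\le\rho^{3/2},\ Z\in D\},\\
\mathcal K&=\{|R|\le1,\ |E|\le\rho,\ \operatorname{dist}(Z,D)\le1\}.
\end{align*}
Then $\mathcal D$ lies in the interior of $\mathcal K$. Fix $L>1+\max_{\mathcal K}|u|$. Lemma~\ref{avg} applies with $\Delta=\rho^4$ at level 1 and with $\Delta$ a constant multiple of $\rho$ at levels 3 and 4.

We claim that $\hat u$ cannot leave $\mathcal D$. In the following computation we drop the hats, take a point of $\mathcal D$, and absorb $O_*(\kappa)$ into the other errors.

For the pacemaker, Eq.~\eqref{amp} reads
\[
\Gamma u_0'=\beta u_0-\Lambda g\frac{u_0}{|u_0|}\psi(1+R)+O(\rho^2).
\]
Therefore
\begin{equation}
\frac{u_0'}{u_0}=-\I\nu+\frac{\Lambda g}{\Gamma}\bigl[1-\psi(1+R)\bigr]+O(\rho^2).\label{clock}
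\end{equation}
Because $\re(g/\Gamma)>0$, the quantity $|R|$ strictly decreases on the face $|R|=\rho^{7/4}$. Equation~\eqref{clock} also gives $u_0'+\I\nu u_0=O(\rho^{7/4})$.

For the follower, $\Gamma u_1'=u_0-u_1+O_*(\kappa)$. Using $1-\alpha=-\I\nu\Gamma\alpha$, we find
\[
\Gamma E'=-E-\alpha\Gamma(u_0'+\I\nu u_0)+O_*(\kappa)=-E+O(\rho^{7/4}).
\]
Because $\re\Gamma>0$, the quantity $|E|$ strictly decreases on the face $|E|=\rho^{3/2}$.

At level 3 we have $v_h=u_0(e_h+\rho\gamma_h\cdot Z)+O(\rho^{3/2})$. Hence $v_h/|v_h|=u_0e_h+O(\rho)$ and
\[
\psi(|v_h|-\ell_h)=\rho^{3/2}\psi\bigl(\gamma_h\cdot\re(\bar e_hZ)-\theta_h(\mu)\bigr)+O(\rho^2).
\]
Insert this into Eq.~\eqref{amp}, and use $Z'=U'/(\rho u_0)-Zu_0'/u_0$ together with $\beta+\I\nu\Gamma=\Lambda g$. The result is
\begin{equation}
Z'=G(Z,\mu)+O(\rho^{1/2}).\label{Zeq}
\end{equation}
By Lemma~\ref{form}(a), the right derivative also points strictly inward on the remaining faces. This proves the claim.

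Given $q_0$, let $Z_0\in D$ have $q$-coordinate $(1-\epsilon)q_0$ and other coordinates zero, where $\epsilon\max_Q|q|<\delta/2$ and $0<\epsilon<1$. Start within $\kappa$ of the prepared state with $u_0=1$, $u_1=\alpha$ and $U=\rho Z_0$. These amplitudes form a compact subset of the interior of $\mathcal D$, so $\hat u(0)\in\mathcal D$ for small $\kappa$. As long as $u\in\mathcal K$, it stays within $O_*(\kappa)$ of $\mathcal D$. It therefore never reaches $\partial\mathcal K$, and all the estimates hold for every $t\ge0$.

Let $q(T)$ be the $q$-coordinate of $Z$ along $\hat u(T)$. It is a Lipschitz curve in $Q$. By Eq.~\eqref{Zeq} and Lemma~\ref{form}(b), it satisfies \eqref{pseudo} for small $\rho$ and $\kappa$.

\subsection{Removal of the Carrier from the Output\label{s5c}}

The curve $q$ is so far encoded in amplitudes. We convert it into firing rates with an inhibitory filter. An active neuron responds to the rate of a neuron that inhibits it with weight $1$ through the transfer function
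\[
\Phi(\zeta)=-\Bigl(1+\tau\zeta+\frac b{1+\zeta}\Bigr)^{-1},
\]
which is stable and strictly proper. Put $\Phi_k=\Phi(\I k\omega)$. Then $\re\Phi_k<0$ and $\Phi_k=O(1/|k|)$. Moreover $\Phi_k\ne\Phi_0$ for $k\ne0$, since the equation $\Phi(\zeta)=\Phi_0$ has only real roots.

Choose $k_0\ge1$ with $|\Phi_k|\le|\Phi_0|/2$ for $k>k_0$, and set
\[
W(X)=C\,X^{2l}\prod_{k=1}^{k_0}(X-\Phi_k)(X-\bar\Phi_k)=\sum_{j\ge1}W_jX^j,
\]
with $C>0$ chosen so that $W(\Phi_0)=1$. All coefficients $W_j$ are nonnegative, because $\re\Phi_k<0$. For large $l$,
\begin{equation}
W(\Phi_1)=0,\qquad \sum_{k\ne0}|W(\Phi_k)|\le N^{-2}.\label{notch}
\end{equation}

Attach a chain of $\deg W-1$ neurons to sensing interneuron $i$, which we regard as member $0$ of the chain. Each member inhibits the next with weight $1$, and each occupies a new level. Output neuron $i$ sits on the last level and is inhibited by member $j$ with weight $\Theta W_{j+1}$, where
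\[
\Theta=\frac{4(1+b)}{3C_0\sqrt N\rho^{3/2}} .
\]
Give the added chain members constant inputs large enough to keep them active. While the output neuron is active, its potential is a constant plus the response of $\Theta W(\Phi)$ to the rate of the sensing interneuron.

For $t<0$, extend that rate by Eqs.~\eqref{dev} and \eqref{zh}, with frozen $v$, with $w=w^0$, and with the periodic response. Start the chain and the output within $\kappa$ of the corresponding periodic response. Up to $O_*(\kappa)$, the output is then given by a convolution over $(-\infty,t]$.

Consider the three terms of Eq.~\eqref{zh}. The first is constant. The second contributes $O_*(\kappa)$, because $W(\Phi_1)=0$ and $\dot v=O_*(\kappa)$. By Eq.~\eqref{dev}, the third is the response of $-(1+\tau\zeta)\Phi(\zeta)$ to $w$. Thus
\[
x_i=\text{const}+\frac{\Theta}{1+b}\,\varphi*w+O_*(\kappa),
\]
where the kernel $\varphi$ has Laplace transform $-(1+b)(1+\tau\zeta)\Phi W(\Phi)$. This kernel is bounded, decays exponentially, has integral $1$, and is independent of $\rho$ and $\kappa$.

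By Lemma~\ref{avg}(b), replacing $w$ by $w^0$ changes $\varphi*w$ by $O(\rho^2)$. Freezing $v$ at time $t$ changes it by $O_*(\kappa)$. The frozen $w^0$ is periodic and nonnegative, so its Fourier coefficients are bounded by its mean. Equation~\eqref{notch} now gives
\[
\bigl|\varphi*w-\langle w^0\rangle\bigr|\le C_1N^{-2}\langle w^0\rangle+O(\rho^2),
\]
where $C_1$ depends only on $\tau$ and $b$. Here $|v|-\ell=\rho(N+\re Z_i)+O(\rho^2)$. By Eq.~\eqref{fourier},
\[
\frac{\Theta}{1+b}\langle w^0\rangle=\frac2{3\sqrt N}(N+\re Z_i)^{3/2}+O(\rho^{1/2}).
\]
Expanding the power, we obtain
\[
\Bigl|\frac{\Theta}{1+b}\,\varphi*w-\frac{2N}3-\re Z_i\Bigr|\le\frac{C_2}N+O(\rho^{1/2}),
\]
with $C_2$ independent of $N$, $W$ and $\rho$.

Fix $N$ with $\sqrt d\,C_2/N<\delta/4$. Choose the constant inputs of the output neurons so that the constant terms add up to the center of $Q$. By Lemma~\ref{form}(c), the vector $(x_1,\dots,x_d)$ is within $\delta$ of $q(\kappa t)$ for small $\rho$ and $\kappa$. It is therefore positive, so the output neurons remain active and $z_i=x_i$. Their inputs are positive, since averaging the frozen periodic regime gives $s_i=(1+b)\langle z_i\rangle+\sum_ja_{ij}\langle z_j\rangle>0$.

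The layered network thus $\delta$-realizes the program. It does so under arbitrary input perturbations of size at most $\kappa^2$, and all its rates obey a uniform bound $z_{\max}$.

\subsection{Restoration of Reciprocity\label{s5d}}

Put $\pi_h=2\kappa m_h/\ai$ for the interneurons of levels 1 and 3, and $\pi=1$ for all other neurons. By Eq.~\eqref{weights}, $\pi_ia_{ij}=\pi_ja_{ji}$ within each level.

Now multiply each $\pi_i$ by $\varepsilon^{-k}$, where $k$ is the number of levels above neuron $i$. The output neurons keep $\pi=1$. For each connection from a neuron $j$ to a neuron $i$ on a higher level, add the reverse connection
\[
a_{ji}=\pi_ia_{ij}/\pi_j .
\]
These weights tend to zero with $\varepsilon$, all other parameters being fixed. For small $\varepsilon$, they act as an input perturbation of size at most $\kappa^2/2$ as long as all rates are below $z_{\max}+1$. Under such a perturbation the rates stay below $z_{\max}$, so this remains true forever. The unused margin $\kappa^2/2$ absorbs small changes of the weights and inputs in the same way.

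Finally, rescale neuron $i$ by $\sqrt{\pi_i}$. The network becomes reciprocal, its inputs stay positive and affine in $\mu$, and its output is unchanged. Its weights $\sqrt{a_{ij}a_{ji}}$ are $\ai+O_*(\kappa)$ inside the half-centers and $O_*(\sqrt\kappa)$ elsewhere within a level. Between levels they tend to zero with $\varepsilon$. The number of neurons is independent of $\kappa$ and $\varepsilon$, so $\|A-A_0\|<\delta$ when these are small. This completes the proofs of Theorems~\ref{univ} and \ref{main}.\hfill$\square$

\subsection{Rhythmic, Discrete and Chaotic Activities}

Assume \eqref{cond}. Take any smooth periodic motion that traces an embedded circle in the interior of $Q$. It is an exponentially stable cycle of some smooth inward field $f_{\mathrm r}$. With $Q'$ a smaller concentric ball, consider
\[
f(q,\mu)=\mu_{\mathrm r}f_{\mathrm r}(q)+(1-\mu_{\mathrm r})(\mu_{\mathrm p}-q),\qquad (\mu_{\mathrm r},\mu_{\mathrm p})\in[0,1]\times Q' .
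\]
One reciprocal network realizes this entire family. While $\mu_{\mathrm r}=1$, an output near the cycle stays near it and keeps circulating. If the command is then brought to $\mu_{\mathrm r}=0$ and held at a posture $\mu_{\mathrm p}$, the inequality \eqref{pseudo} gives
\[
\limsup_{t\to\infty}\bigl|(z_1,\dots,z_d)(t)-\mu_{\mathrm p}\bigr|\le2\delta .
\]
The rhythm stops at the output, and all output neurons remain active near the commanded rates.

The construction also gives chaos in the sense of symbolic dynamics. Take a smooth program in $\R^3$, independent of $\mu$, that contains a suspended horseshoe. Its return map sends each of two disjoint vertical strips of a transversal square $S=[-1,1]^2$ affinely onto a full-width horizontal strip of $[-2,2]\times[-\frac12,\frac12]$, vertical sides going to vertical sides. For small $\delta$, a curve $q$ that crosses either strip returns transversally, within $1/4$ of the image of its crossing point.

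In our construction, the prepared state depends continuously on $q_0$, and so does the curve $q$ on bounded time intervals. Suppose that the $k$th crossing points of a continuous family of these curves traverse $S$ from left to right. For either strip, a closed subinterval of the family has its $k$th crossings in that strip, while its next crossings again traverse $S$. Begin with a segment of points $q_0$ just upstream of $S$, and intersect the nested intervals. Every infinite binary sequence then occurs as the itinerary of some solution, under one constant input.

\section{DISCUSSION\label{s6}}

The inequalities $b>\tau$ and $a>\ai$ arise in the two-neuron model as conditions for a rhythm.\cite{M85,MK} Theorem~\ref{main} shows that, when the number of neurons is unrestricted, they are exactly the conditions for universality.

\subsection{Mathematical Aspects}

The transition is abrupt because many half-centers can reach their Hopf-like bifurcation together. Their amplitudes span a neutral space of arbitrarily high dimension, and Lemma~\ref{form} shows that symmetry of the weights does not prevent any slow dynamics from being embedded in it.

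Several devices in the proof have precedents. We have mentioned three-phase clocking.\cite{Goto} An internal clock with a hierarchy of weights appears in Ref.~\onlinecite{SO}, and weak feedback was used to make a symmetric network act as a feedforward one in Ref.~\onlinecite{XS}. Averaging and approximation by ridge functions are classical. The specific ingredients here are the grazing amplitude equation \eqref{amp}, the embedding of arbitrary fields in it, and the trapping region that makes the approximation permanent.

Theorem~\ref{main} concerns classes of networks. It does not say that every network above the borderline oscillates. Its approximation is uniform in position and velocity, and we do not claim a conjugacy with the program. Whether the realization can be made globally attracting, and how few neurons suffice, remain open.

\subsection{Biological Interpretations and Limitations}

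The obstruction to co-contraction found in Ref.~\onlinecite{MK} holds for every reciprocal network when read literally. At a fixed point where all neurons are active, an eigenvalue $\lambda$ of $A$ contributes the characteristic factor $\tau\zeta^2+(\ai+\lambda)\zeta+1+b+\lambda$. Asymptotic stability thus forces $a(A)<\ai$, and Proposition~\ref{conv} then excludes oscillation for every constant input.

Theorem~\ref{univ} shows that the obstruction disappears if only the motor output has to be nearly steady. Fixed inhibitory synapses and tonic commands then suffice for both rhythmic and discrete movements. In the circuit constructed here, a posture is held while the hidden half-centers continue to oscillate.

This is an existence result and not a model of a particular spinal circuit. The realized motion is slow compared with the neuronal time constants. The weights are finely tuned, the hidden firing rates span very different scales, and the guaranteed basin and noise margin are small. The result does show that reciprocity, identical adaptation and the absence of excitatory synapses do not by themselves limit the slow motor repertoire of the Matsuoka model.

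\end{document}
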